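# Almost linear complexity for the $hp$-BEM in 3D: exact application of singular Galerkin blocks in $O(p^2\log p)$ operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the Galerkin matrix of the Laplace single layer kernel for polynomials of degree $p$ on two flat triangles or parallelograms in $\mathbb R^3$ can be applied to a vector exactly in $O(p^2\log p)$ operations, set-up included. The elements may have any shape and may touch or coincide. No quadrature is used. For the Helmholtz kernel the same bound holds uniformly in the wavenumber, once $O(p^2)$ numbers have been precomputed. We then consider the Laplace hypersingular equation on a polyhedral surface, discretized with $N$ unknowns on bisection meshes or on anisotropic geometric meshes. If $\log(1/(\varepsilon h_{\min}))=O(p)$, the system matrix can be applied to accuracy $\varepsilon$ in $O(N\log p)$ operations, and the system can be solved in $O(N\log^3p\,\log(1/\varepsilon))$ operations. All counts refer to exact arithmetic.

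## 1. Introduction

On meshes that are graded geometrically towards edges and corners, the $hp$-version of the boundary element method (BEM) can converge exponentially in the number $N$ of unknowns [17, 26]. The work per unknown, however, grows quickly with the polynomial degree $p$. Two elements carry $O(p^2)$ unknowns, but they interact through a dense block with about $p^4$ entries. If the elements touch, each entry is a singular four-dimensional integral.

The present paper shows that these blocks need not be formed. Our main result, Theorem 4.1, is that for any two flat triangles or parallelograms the block of the Laplace kernel can be applied *exactly* in $O(p^2\log p)$ operations, starting from the coordinates of the vertices. Up to the logarithm, this is the cost of reading the input vector. The constant is absolute, so singular, nearly singular and highly anisotropic configurations all cost the same. For the Helmholtz kernel we obtain the same cost uniformly in the wavenumber, after a precomputation whose cost we do not bound.

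We use this to build a complete solver for the Laplace hypersingular equation on polyhedral surfaces. We treat meshes generated by newest vertex bisection (NVB) and anisotropic geometric meshes. Let $\varepsilon$ be the tolerance and $h_{\min}$ the shortest element edge. In the high order regime $\log(1/(\varepsilon h_{\min}))\lesssim p$, one matrix-vector product costs $O(N\log p)$ operations. Given the load vector, the Galerkin system is solved in $O(N\log^3p\,\log(1/\varepsilon))$ operations, all integration and set-up included. This regime contains that of exponential convergence, where $\varepsilon$ and $h_{\min}$ are exponentially small in $p$. Exactness matters there, because every additional factor $\log(1/\varepsilon)$ would be a factor $p$.

Earlier work on the near field concentrates on computing individual entries. The quadrature of Sauter and Schwab [26, 27] preserves exponential convergence with work that is algebraic in $N$. Partial analytic integration is used in [25, 29]. Closed formulas are known for low order on triangles [13, 19], and recurrences for higher order are given in [20]. Any entrywise method needs at least of the order of $p^4$ operations per element, that is, $Np^2$ in total. Panel clustering, multipole and $\mathcal H^2$-matrix methods [3, 12, 14], including high order variants [8], compress the far field and keep the near field blocks. We are not aware of an earlier method of almost linear cost in $p^2$ for a general pair of touching triangles.

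Führer, Melenk, Praetorius and Rieder [11] constructed additive Schwarz preconditioners for the hypersingular operator on shape regular meshes whose condition numbers are bounded uniformly in $h$ and $p$. They build on the decompositions of [10, 18]. Their local solvers are dense patch matrices, which again cost $p^4$ operations each. We keep their ideas of a multilevel method for the lowest order and of scaled reference problems. We accept a polylogarithmic condition number in exchange for local solvers that can be applied by Theorem 4.1.

The main result combines two known ideas. Plane waves diagonalize translations of the Laplace and Helmholtz kernels, as used in the multipole method of Greengard and Rokhlin [12]; see [9] for the use of the FFT in that context. By Brion's formula [5], the Laplace transform of a polynomial on a polygon is a sum over the vertices of exponentials times rational functions. The wave vectors form a *two-dimensional* quadric, so the Galerkin form depends only on a few products of polynomials on this quadric. This algebraic fact survives when the elements touch. For the Laplace kernel, the remaining integrals are residues.

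Two restrictions should be kept in mind. The elements are flat. Also, we count operations in exact arithmetic and do not claim stability in fixed precision (see Remark 4.7). We report no numerical experiments.

Section 2 introduces the discretization and the model of computation. Section 3 collects fast operations on polynomials. Section 4 proves the main result, and Section 5 derives the fast matrix-vector product. The preconditioner is constructed in Section 6, and Section 7 bounds the total cost.

We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on the surface, the initial mesh and the grading factor, and $a\sim b$ if also $b\lesssim a$. The constants in the operation counts of Sections 3 and 4 are absolute. Throughout, $p\ge2$.

## 2. $hp$-discretization and model of computation

### 2.1. The integral operators

For $k\ge0$ and densities $f,g$ on flat pieces of surface, set
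$$
G_k(\mathbf z)=\frac{e^{ik|\mathbf z|}}{4\pi|\mathbf z|},\qquad
V_k(f,g)=\iint G_k(\mathbf x-\mathbf y)f(\mathbf x)g(\mathbf y)\,ds_{\mathbf y}\,ds_{\mathbf x},\qquad V=V_0 .
$$

Let $\Omega\subset\mathbb R^3$ be a Lipschitz polyhedron with connected boundary, scaled to diameter at most $1$. Let $\Gamma$ be $\partial\Omega$ or a screen, that is, a connected open polygonal part of $\partial\Omega$ with nonempty Lipschitz boundary. The space $\widetilde H^1(\Gamma)$ consists of the $H^1$-functions that vanish on $\partial\Gamma$. We define $H^{1/2}$ and $\widetilde H^{1/2}$ by the norm
$$
\|u\|^2=\int_0^\infty t^{-2}\mathcal K(t,u)^2\,dt,\qquad
\mathcal K(t,u)^2=\inf_{u_1}\|u-u_1\|_{L^2}^2+t^2\|u_1\|_{H^1}^2,
$$
where $u_1$ ranges over $H^1$ and $\widetilde H^1$, respectively. On $\widetilde H^1(\Gamma)$, the stabilized hypersingular form is
$$
a(u,v)=\sum_{j=1}^3V\big((\operatorname{curl}_\Gamma u)_j,(\operatorname{curl}_\Gamma v)_j\big)+\vartheta\int_\Gamma u\int_\Gamma v, \tag{2.1}
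$$
with $\vartheta=1$ for $\Gamma=\partial\Omega$ and $\vartheta=0$ for screens. We use the standard equivalences [21, 27]
$$
\|u\|_a^2:=a(u,u)\sim\|u\|_{\widetilde H^{1/2}(\Gamma)}^2,\qquad
V(\varphi,\varphi)\sim\|\varphi\|^2_{H^{1/2}(\widehat\omega)'}, \tag{2.2}
$$
the second for densities on a fixed plane polygon $\widehat\omega$. If the supports of functions $w_\nu$ have bounded overlap, then
$$
\Big\|\sum_\nu w_\nu\Big\|_{\widetilde H^{1/2}}^2\lesssim\sum_\nu\|w_\nu\|_{\widetilde H^{1/2}}^2 . \tag{2.3}
$$
This follows from the equivalent Slobodeckij norm of the zero extension, since only boundedly many $w_\nu$ contribute at each pair of points.

### 2.2. Discretization

Fix a regular triangulation $\mathcal T_0$ of $\Gamma$ into flat triangles. An *NVB mesh* is a regular triangulation obtained from $\mathcal T_0$ by newest vertex bisection, given together with its refinement history. Its elements and their ancestors are uniformly shape regular.

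**Definition 2.1 (geometric mesh).** Fix $\sigma\in(0,1)$ and let $L\ge1$. Set $I_i=[\sigma^{i+1},\sigma^i]$ for $0\le i<L$ and $I_L=[0,\sigma^L]$. Divide $\widehat M=\{0\le y\le x\le1\}$ into the rectangles $I_i\times I_j$, $i<j$, and the triangles $(I_i\times I_i)\cap\widehat M$. Map this pattern affinely to every triangle of the barycentric subdivision of $\mathcal T_0$, sending $(0,0)$, $(1,0)$, $(1,1)$ to the vertex, the edge midpoint and the barycenter, respectively.

The result is a regular mesh with $\#\mathcal T\sim L^2$ elements and aspect ratios up to about $\sigma^{-L}$. The coordinates $x,y$ become continuous piecewise affine functions on $\Gamma$. They are Lipschitz continuous, and $x$ is comparable to the distance from the vertices of $\mathcal T_0$.

From now on $\mathcal T$ is an NVB mesh or a geometric mesh, and $h_{\min}$ is the length of its shortest edge. Each element $K$ has diameter $h_K$ and is the image of the unit triangle or unit square $\widehat K$ under an affine map $F_K$. We write $P^p$ for the polynomials of total degree at most $p$. The local space $\mathcal P^p$ is $P^p$ on intervals and triangles. On parallelograms it is the tensor product space, which is contained in $P^{2p}$. Let $\mathcal P^p(\mathcal T)$ be the corresponding space of piecewise polynomials, and
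$$
\widetilde S^p(\mathcal T)=\mathcal P^p(\mathcal T)\cap\widetilde H^1(\Gamma),\qquad N=p^2\,\#\mathcal T .
$$
Up to constants, $N$ is the number of unknowns. Given a functional $r$, the Galerkin solution $u_{hp}\in\widetilde S^p(\mathcal T)$ satisfies
$$
a(u_{hp},v)=r(v)\qquad\text{for all }v\in\widetilde S^p(\mathcal T). \tag{2.4}
$$
We use the Bernstein basis for $\widetilde S^p(\mathcal T)$ and denote the system matrix by $A$. Polynomials on a single element are represented by monomials in the reference coordinates.

On the unit interval, triangle and square we have the inverse estimates [28]
$$
\|w\|_{H^1(\widehat K)}\lesssim p^2\|w\|_{L^2(\widehat K)},\qquad
\|w\|_{L^2(\partial\widehat K)}\lesssim p\|w\|_{L^2(\widehat K)},\qquad w\in\mathcal P^p. \tag{2.5}
$$

### 2.3. Model of computation

An *operation* is an exact arithmetic operation on real or complex numbers, a comparison, or an evaluation of a square root, exponential or logarithm. A *linear algorithm* only adds intermediate results and multiplies them by constants that do not depend on its input.

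We use the *transposition principle* [6, Chapter 13]: a linear algorithm that applies an $m\times n$ matrix in $T$ operations yields, when run backwards, one that applies the transposed matrix in $O(T+m+n)$ operations.

## 3. Fast operations on polynomials

### 3.1. Polynomials in two variables

**Lemma 3.1.** *For bivariate polynomials of degree at most $n$, $n\ge2$, the following tasks have linear algorithms of cost $O(n^2\log n)$, including the computation of their constants:*

1. *multiplication by a given polynomial of degree at most $n$;*
2. *an invertible affine substitution, and conversion between the monomial and Bernstein bases;*
3. *application of the mass matrix of $\mathcal P^n(\widehat K)$ and of its inverse.*

*Proof.* The first task is a two-dimensional convolution, done by FFT.

A univariate shift $\sum_j a_j(x+c)^j=\sum_l b_lx^l$ is also a convolution [1], since $l!\,b_l=\sum_j j!\,a_j\,c^{j-l}/(j-l)!$. After homogenization, an affine substitution is a linear substitution in three variables. So is the Bernstein conversion on a triangle, up to diagonal scaling. Such a substitution is a product of boundedly many permutations, scalings and shears, and a shear amounts to $n+1$ univariate shifts. On the square, the Bernstein conversion is done in each variable separately.

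For the third task it suffices to convert to and from an orthogonal basis and to use transposition. Univariate conversion between monomials and Jacobi polynomials costs $O(n\log n)$ in either direction [4]. This settles the square. On the triangle, put $\rho=x+y$ and use the orthogonal basis
$$
\rho^iP_i^{(0,0)}(2y/\rho-1)\,P_j^{(0,2i+1)}(2\rho-1),\qquad i+j\le n,
$$
whose norms are known explicitly. Write the homogeneous component of degree $m$ as $\rho^mq_m(y/\rho)$ and expand each $q_m$ in Legendre polynomials. The coefficient of the $i$-th Legendre polynomial is then $\rho^i$ times a polynomial in $\rho$ of degree at most $n-i$, which we expand in Jacobi polynomials. These are $O(n)$ reversible univariate conversions. ∎

### 3.2. Polynomials on a quadric

For $\xi\in\mathbb C^3$ the dot product is taken without conjugation. Let $\mathcal R_n$ be the space of polynomials in $\xi$ of degree at most $n$, modulo $\xi\cdot\xi+k^2$. Each class has a unique *normal form*
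$$
A_0(\xi_1,\xi_2)+\xi_3A_1(\xi_1,\xi_2),\qquad \deg A_0\le n,\quad\deg A_1\le n-1 .
$$
Thus $\dim\mathcal R_n=(n+1)^2$.

**Lemma 3.2.** *On normal forms, multiplication by a given element of $\mathcal R_n$ and orthogonal changes of the coordinates $\xi$ have linear algorithms of cost $O(n^2\log n)$.*

*Proof.* A product requires four bivariate products and the replacement of $\xi_3^2$ by $-k^2-\xi_1^2-\xi_2^2$.

Orthogonal maps that fix the third axis act on $A_0$ and $A_1$ by linear substitution. By Euler's angles, it only remains to treat the exchange of $\xi_2$ and $\xi_3$. Sort the normal form by parities as
$$
\sum_{e\in\{0,1\}^3}\xi_1^{e_1}\xi_2^{e_2}\xi_3^{e_3}\,C_e(\xi_1^2,\xi_2^2).
$$
After the exchange, the normal form is
$$
\sum_e\xi_1^{e_1}\xi_3^{e_2}\xi_2^{e_3}\,C_e(\xi_1^2,-k^2-\xi_1^2-\xi_2^2).
$$
This is an invertible affine substitution in eight bivariate polynomials. ∎

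## 4. The Galerkin matrix of a pair of elements

In this section $K$ and $K'$ are arbitrary non-degenerate triangles or parallelograms in $\mathbb R^3$. *Applying the block* means computing, from $f\in P^p(K)$, the values $V_k(f,g)$ for all monomials $g\in P^p(K')$.

**Theorem 4.1.**

1. *For $k=0$, the block can be applied exactly in $O(p^2\log p)$ operations, given only $f$ and the vertices of $K$ and $K'$.*
2. *For every $k\ge0$ there are $O(p^2)$ numbers, depending on $K,K',k,p$, with which the block can be applied exactly in $O(p^2\log p)$ operations.*

*The implied constants are absolute.*

If $K$ crosses the plane of $K'$, we cut it along that plane into at most four triangles and restrict $f$ to them by Lemma 3.1. We may therefore choose orthonormal coordinates with
$$
K\subset\{\mathbf x_3\ge0\},\qquad K'\subset\{\mathbf x_3=0\}. \tag{4.1}
$$
Coplanar and identical elements are included. For $\delta>0$, let $V_k^\delta$ be the form with kernel $G_k(\mathbf x-\mathbf y+\delta e_3)$. By (4.1), we have $|\mathbf x-\mathbf y+\delta e_3|\ge|\mathbf x-\mathbf y|$ on $K\times K'$. Dominated convergence gives
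$$
V_k^\delta(f,g)\to V_k(f,g)\qquad\text{as }\delta\to0. \tag{4.2}
$$

### 4.1. Reduction to products on the quadric

Let $v$ be a vertex of $K$, let $a_v,b_v$ be the edge vectors leaving it, and write $f(v+sa_v+tb_v)=\sum f_{ij}s^it^j$. Define the polynomials
$$
N_vf(\xi)=|a_v\times b_v|\sum_{i+j\le p}f_{ij}\,i!\,j!\,(\xi\cdot a_v)^{p-i}(\xi\cdot b_v)^{p-j},\qquad
D_v(\xi)=\big((\xi\cdot a_v)(\xi\cdot b_v)\big)^{p+1}.
$$

**Lemma 4.2 (Brion's formula [5]).** *If $D_v(\xi)\ne0$ for all vertices $v$ of $K$, then*
$$
\int_Kf(\mathbf x)e^{-\xi\cdot\mathbf x}\,ds_{\mathbf x}=\sum_ve^{-\xi\cdot v}\,\frac{N_vf(\xi)}{D_v(\xi)} .
$$

*Proof.* For $f=1$ this is a direct integration. For general $f$, extend $f$ to a polynomial on $\mathbb R^3$ and apply $f(-\partial_\xi)$ to that identity. Where $\operatorname{Re}\xi\cdot a_v>0$ and $\operatorname{Re}\xi\cdot b_v>0$, the term of $v$ in the identity for $1$ is the integral of $e^{-\xi\cdot\mathbf x}$ over the cone $v+\mathbb R_+a_v+\mathbb R_+b_v$. Its derivative is the integral of $fe^{-\xi\cdot\mathbf x}$ over the cone, which equals $e^{-\xi\cdot v}N_vf/D_v$. This expression for the derivative extends by analyticity. ∎

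For vertices $v$ of $K$ and $v'$ of $K'$, put
$$
N_{vv'}(\xi)=N_vf(\xi)\,N_{v'}g(-\xi)\in\mathcal R_{4p},\qquad D_{vv'}=D_vD_{v'} .
$$
Since $D_{v'}$ is even, Lemma 4.2 yields
$$
\int_K\int_{K'}e^{-\xi\cdot(\mathbf x-\mathbf y)}f(\mathbf x)g(\mathbf y)=\sum_{v,v'}e^{-\xi\cdot(v-v')}\frac{N_{vv'}(\xi)}{D_{vv'}(\xi)} \tag{4.3}
$$
at all points of the quadric $\xi\cdot\xi=-k^2$ where no denominator vanishes.

**Lemma 4.3.** *There are linear functionals $\Lambda_{vv'}$ on $\mathcal R_{4p}$ such that*
$$
V_k(f,g)=\sum_{v,v'}\Lambda_{vv'}(N_{vv'})\qquad\text{for all }f\in P^p(K),\ g\in P^p(K'). \tag{4.4}
$$

*Proof.* For $\mathbf z_3>0$, Weyl's formula [31] states that
$$
G_k(\mathbf z)=\frac1{8\pi^2}\int_{\mathbb R^2}e^{-\xi(\mu)\cdot\mathbf z}\,\frac{d\mu}{\xi_3(\mu)},\qquad
\xi(\mu)=\Big(i\mu_1,\,i\mu_2,\,\sqrt{|\mu|^2-k^2}\Big), \tag{4.5}
$$
where the root is $-i\sqrt{k^2-|\mu|^2}$ for $|\mu|<k$. The integral converges absolutely, and $\xi(\mu)$ lies on the quadric. For a real vector $a\ne0$, the equation $\xi(\mu)\cdot a=0$ implies a nontrivial quadratic equation for $\mu$. Hence (4.3) holds at $\xi(\mu)$ for almost every $\mu$.

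Consider the linear map $\mathcal N:f\otimes g\mapsto(N_{vv'})_{v,v'}$ on $P^p(K)\otimes P^p(K')$. It does not depend on $\delta$. By (4.3), (4.5) and Fubini's theorem, $V_k^\delta$ vanishes on the kernel of $\mathcal N$. By (4.2), so does $V_k$. Therefore $V_k$ factors through $\mathcal N$. ∎

### 4.2. A closed formula for the Laplace kernel

Let $k=0$. The quadric is now a cone, and it contains the curve
$$
\xi(\zeta)=\Big(\tfrac i2(\zeta+\zeta^{-1}),\ \tfrac12(\zeta-\zeta^{-1}),\ 1\Big),\qquad \xi(e^{i\theta})=(i\cos\theta,i\sin\theta,1).
$$
For $d\in\mathbb R^3\setminus\{0\}$ with $d_3\ge0$, multiplying out shows that
$$
\eta(\zeta):=\xi(\zeta)\cdot d=c\,(1+\alpha\zeta)(1-\bar\alpha/\zeta),\qquad
c=\frac{|d|+d_3}2,\quad\alpha=\frac{d_2+id_1}{2c}. \tag{4.6}
$$
Here $|\alpha|\le1$, and $|\alpha|<1$ if $d_3>0$.

Fix $v,v'$. Let $N^{(m)}$ be the homogeneous component of degree $m$ of $N_{vv'}$, and define the rational functions
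$$
S_n(\zeta)=\frac{N^{(4p+3-n)}(\xi(\zeta))}{D_{vv'}(\xi(\zeta))},\qquad
T_n(\zeta)=S_n(\zeta)\frac{(-\eta(\zeta))^n}{n!},\qquad3\le n\le4p+3 .
$$
Let $Z$ consist of $0$, $\infty$ and the at most eight zeros of $D_{vv'}(\xi(\zeta))$. Split it into $Z_-=Z\cap\{|\zeta|<1\}$ and $Z_+=Z\setminus Z_-$. With $H_n=\sum_{j=1}^n1/j$ and principal logarithms, set
$$
\Phi_{vv'}(d)=\frac1{4\pi}\sum_{n=3}^{4p+3}\Bigg[\sum_{z\in Z_-}\operatorname*{Res}_z\big(H_n-\log c-\log(1+\alpha\zeta)\big)T_n\frac{d\zeta}\zeta
+\sum_{z\in Z_+\setminus\{\bar\alpha\}}\operatorname*{Res}_z\,\log\Big(1-\frac{\bar\alpha}\zeta\Big)T_n\frac{d\zeta}\zeta\Bigg]. \tag{4.7}
$$
This expression is linear in $N_{vv'}\in\mathcal R_{4p}$.

**Proposition 4.4.** *Under (4.1), $\displaystyle V(f,g)=\sum_{v\ne v'}\Phi_{vv'}(v-v')$.*

*Proof. Step 1: a contour integral.* Let $\delta>0$. Polar coordinates in (4.5) give
$$
V^\delta(f,g)=\frac1{4\pi}\,\frac1{2\pi i}\oint_{|\zeta|=1}I(\zeta)\frac{d\zeta}\zeta,\qquad
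I(\zeta)=\int_K\int_{K'}\frac{f(\mathbf x)g(\mathbf y)}{\xi(\zeta)\cdot(\mathbf x-\mathbf y)+\delta}.
$$
In an annulus around the unit circle the denominator has real part at least $\delta/2$, and $I$ is holomorphic. For each pair $v,v'$ we use (4.6) with $d=v-v'+\delta e_3$. We move the contour to a circle $|\zeta|=\rho<1$ in this annulus, with $\rho$ so close to $1$ that the circle encloses all the sets $Z_-$ and all the points $\bar\alpha$. The sets $Z_+$ lie outside it.

*Step 2: the integrand.* Let $|\zeta|=\rho$. Insert $t\xi(\zeta)$ into (4.3), multiply by $t^se^{-t\delta}/\Gamma(s+1)$, and integrate over $t>0$. Homogeneity gives $(N_{vv'}/D_{vv'})(t\xi(\zeta))=\sum_nt^{-n-1}S_n(\zeta)$. For $\operatorname{Re}s>4p+3$ we may integrate term by term and obtain
$$
\int_K\int_{K'}\frac{f(\mathbf x)g(\mathbf y)}{(\xi(\zeta)\cdot(\mathbf x-\mathbf y)+\delta)^{s+1}}
=\sum_{v,v'}\sum_nS_n\,\frac{\eta^{\,n-s}}{s(s-1)\cdots(s-n)} .
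$$
The left side is entire in $s$ and the right side is meromorphic. Comparing the constant Laurent coefficients at $s=0$ gives
$$
I=\sum_{v,v'}\sum_nT_n\,(H_n-\log\eta).
$$

*Step 3: residues.* Both non-constant factors in (4.6) have positive real part on the contour. Hence $\log\eta=\log c+\log(1+\alpha\zeta)+\log(1-\bar\alpha/\zeta)$. The second term is holomorphic inside the contour. The third is holomorphic outside, including at $\infty$. We apply the residue theorem to the exterior for the third term and to the interior for everything else. This gives
$$
V^\delta(f,g)=\sum_{v,v'}\Phi_{vv'}(v-v'+\delta e_3).
$$

*Step 4: the limit $\delta\to0$.* Neither $S_n$ nor $Z$ depends on $\delta$. If $v=v'$, then $\eta=c=\delta$ and $\alpha=0$, so the contribution is $O(\delta^3|\log\delta|)$.

Let $v\ne v'$. Then $c\to c_0>0$ and $\alpha\to\alpha_0$ with $|\alpha_0|\le1$. The logarithms in (4.7) converge uniformly near the points where their residues are taken, with one possible exception: a point $z\in Z_+$ with $z=\bar\alpha_0$. This point is omitted from $\Phi_{vv'}(v-v')$, so we must show that its residue tends to zero.

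In this case $z=e^{i\theta}$. A real vector $a\neq0$ satisfies $\xi(z)\cdot a=0$ only if it is parallel to $(-\sin\theta,\cos\theta,0)$, and the zero is then simple. This can happen for at most one of $a_v,b_v$ and at most one of $a_{v'},b_{v'}$. Now $S_n$ is a linear combination of the functions
$$
(\xi\cdot a_v)^{-i-1}(\xi\cdot b_v)^{-j-1}(\xi\cdot a_{v'})^{-i'-1}(\xi\cdot b_{v'})^{-j'-1},\qquad i+j+i'+j'=n-3 .
$$
Its pole at $z$ therefore has order at most $n-1$. The residue is a fixed linear combination of the derivatives of order at most $n-2$ of $\eta^n\log(1-\bar\alpha/\zeta)$ at $z$. Put $\beta=|1-\bar\alpha/z|$, which tends to $0$. Since $\eta^n$ contains the factor $(1-\bar\alpha/\zeta)^n$, these derivatives are $O(\beta^2(1+|\log\beta|))$. Together with (4.2), this proves the claim. ∎

**Example 4.5.** Let $K=K'$ be the unit square and $f=g=1$. Only $n=3$ occurs, and $T_3=\pm\frac83\zeta^4\eta^3/(\zeta^4-1)^2$. The residues at $0$ and $\infty$ vanish. In $4\pi V(1,1)$, the eight ordered pairs of adjacent vertices contribute $\frac43$ in total. The four ordered pairs of opposite vertices contribute $4\log(1+\sqrt2)-\frac43\sqrt2$. The sum is the classical value $2.9732\ldots$ of $\iint|\mathbf x-\mathbf y|^{-1}$.

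### 4.3. Proof of Theorem 4.1

The coefficients $f_{ij}$ at a vertex $v$ are obtained by an affine substitution. In orthonormal coordinates whose first two axes are parallel to $K$, the polynomial $N_vf$ depends only on $\xi_1,\xi_2$. One linear substitution therefore gives its normal form in these coordinates, and Lemma 3.2 transforms it to the coordinates (4.1). The same applies to $N_{v'}g(-\xi)$. Lemma 3.2 also gives the at most $16$ products $N_{vv'}$.

For the second assertion, store the $(4p+1)^2$ coefficients of each $\Lambda_{vv'}$. For fixed $f$, formula (4.4) is then a linear algorithm of cost $O(p^2\log p)$ for the map $g\mapsto V_k(f,g)$. Its transpose, applied to the number $1$, returns the values on all monomials.

For the first assertion, we must compute the constants of (4.7) and evaluate it by a linear algorithm within the same cost. Define
$$
U_0=\sum_nH_n\,N^{(4p+3-n)}(\xi(\zeta))\frac{(-\eta)^n}{n!},\qquad
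U_1=\sum_nN^{(4p+3-n)}(\xi(\zeta))\frac{(-\eta)^n}{n!}.
$$
These are Laurent polynomials with exponents of modulus at most $4p+3$. Formula (4.7) has the form $\ell_0(U_0)+\ell_1(U_1)$. Each $\ell_i(U)$ is a sum of at most ten residues of $U\,d\zeta/(\zeta D_{vv'})$ times a constant or a logarithm.

To find the numbers $\ell_i(\zeta^j)$ we need $O(p)$ terms of the local expansions at the points of $Z$. Elementary power series arithmetic gives them in $O(p^2)$ operations. Each of the $O(p)$ numbers then costs $O(p)$ further operations.

To compute $U_0$ and $U_1$, substitute $\xi_1=i(u+u')/2$ and $\xi_2=(u-u')/2$ in the normal form of $N_{vv'}$. On the curve we have $u=\zeta$, $u'=1/\zeta$ and $\xi_3=1$, so this displays the Laurent coefficients of every $N^{(m)}(\xi(\zeta))$. Evaluate each of them by one FFT at $O(p)$ roots of unity, form the two sums pointwise, and interpolate. The cost is $O(p^2\log p)$. Transposition finishes the proof as before. ∎

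For $k>0$, suitable $\Lambda_{vv'}$ can be found from the entries of the block by solving the linear system (4.4). We do not claim that this precomputation is fast.

**Corollary 4.6.** *On any mesh of $M$ flat triangles or parallelograms, the degree $p$ Galerkin matrix of $V$ can be applied exactly in $O(M^2p^2\log p)$ operations and assembled exactly in $O(M^2p^4\log p)$ operations. On a regular mesh the same holds for the form $a$. For $V_k$, the first bound holds uniformly in $k$, given $O(M^2p^2)$ precomputed numbers.*

*Proof.* Apply Theorem 4.1 to all pairs of elements, and to all monomials for the assembly. For $a$, use (2.1) and Lemma 3.1. ∎

**Remark 4.7 (rounding).** For a fixed pair and $k=0$, the algorithm consists of boundedly many stages, each a batch of FFTs, sums or pointwise products. Its constants are at most $e^{Cp\log p}$; for the $\ell_i(\zeta^j)$ this follows from Cauchy's estimate. For normalized input, absolute errors are thus amplified by at most $e^{Cp\log p}$, so $O(p\log p)$ guard digits suffice. Here $C$ depends on the pair. Severe cancellation must be expected if the algorithm is run as stated in double precision.

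## 5. Fast application of the $hp$-Galerkin matrix

We remove the quadratic dependence on the number of elements by clustering with nested polynomial bases, as in [3, 14]. The clusters are again triangles or parallelograms. Theorem 4.1 therefore handles the far field as well as the near field.

### 5.1. Clusters

The clusters form a forest with $O(1)$ roots and $O(\#\mathcal T)$ nodes, whose leaves are the elements. For an NVB mesh, this is the bisection forest. For a geometric mesh, the clusters other than elements are the images of the following sets.

- The *corner* $\widehat M\cap\{x\le\sigma^i\}$, $i<L$, has the sons $\widehat M\cap\{x\le\sigma^{i+1}\}$, $(I_i\times I_i)\cap\widehat M$ and $I_i\times[0,\sigma^{i+1}]$.
- The *strip* $I_i\times[0,\sigma^j]$, $i<j<L$, has the sons $I_i\times I_j$ and $I_i\times[0,\sigma^{j+1}]$.

The *width* $w_\tau$ of a leaf is $0$. The width of a strip is the length of its fibers $\{x=\text{const}\}$. For all other clusters it is the diameter. Widths do not increase from father to son.

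A pair $(\tau,\tau')$ is *admissible* if $2\max(w_\tau,w_{\tau'})\le\operatorname{dist}(\tau,\tau')$. In particular, any two leaves are admissible. Start with all pairs of roots. In each inadmissible pair, replace the cluster of larger width by its sons, or both clusters in case of a tie. This ends with a symmetric partition $\mathfrak P$ of $\Gamma\times\Gamma$ into admissible pairs.

**Lemma 5.1.** *The construction visits $O(\#\mathcal T)$ pairs.*

*Proof.* Fix $\tau$. It suffices to show that $O(1)$ inadmissible pairs $(\tau,\tau')$ with $w_{\tau'}\le w_\tau$ are visited. We may assume that $\tau'$ is not a root. When its father was split, the partner was $\tau$ or an ancestor of $\tau$. Hence
$$
w_{\tau'}\le w_\tau\le w_{\operatorname{father}(\tau')},\qquad\operatorname{dist}(\tau,\tau')<2w_\tau. \tag{5.1}
$$

For NVB meshes, (5.1) gives $\operatorname{diam}\tau'\gtrsim w_\tau$. By shape regularity, each such $\tau'$ covers an area $\gtrsim w_\tau^2$ of a fixed ball of radius $O(w_\tau)$. The leaves among them do not overlap. The others have diameter $\sim w_\tau$ and so belong to $O(1)$ generations. Their total number is thus $O(1)$.

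For geometric meshes, attach to each cluster the indices $(i,j)$ of its definition, with $j=i$ for corners and triangles. Its width is $\sim\sigma^j$ unless it is a leaf, and its father has width $\sim\sigma^j$. On the cluster we have $y\le\sigma^j$ and $x+\sigma^j\sim\sigma^i$.

Let $\tau,\tau'$ have indices $(i,j)$ and $(i',j')$. By (5.1), $\sigma^j\lesssim\sigma^{j'}$. The converse also holds. It follows from (5.1) if $\tau'$ is not a leaf, and it is trivial if $j'=L$. Otherwise $y\ge\sigma^{j'+1}$ on $\tau'$, and it follows from the Lipschitz continuity of $y$. Finally, the Lipschitz continuity of $x$ gives $\sigma^i\sim\sigma^{i'}$. Thus $|i-i'|+|j-j'|\lesssim1$. ∎

### 5.2. Accuracy and cost

For $q\ge p$, let $\Pi_\tau$ be the $L^2(\tau)$-projection onto $\mathcal P^q(\tau)$. Define the symmetric form
$$
V^{[q]}(f,g)=\sum_{(\tau,\tau')\in\mathfrak P}V(\Pi_\tau f,\Pi_{\tau'}g).
$$

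**Lemma 5.2.** *For $f,g\in\mathcal P^p(\mathcal T)$,*
$$
|V(f,g)-V^{[q]}(f,g)|\lesssim2^{-q}h_{\min}^{-1}\|f\|_{L^2(\Gamma)}\|g\|_{L^2(\Gamma)} .
$$
*The matrix of $V^{[q]}$ can be applied in $O(\#\mathcal T\,q^2\log q)$ operations, set-up included.*

*Proof.* The error of one pair is
$$
V(f|_\tau-\Pi_\tau f,\ g|_{\tau'})+V(\Pi_\tau f,\ g|_{\tau'}-\Pi_{\tau'}g).
$$
We estimate the first term; the second is analogous. It vanishes if $\tau$ is a leaf. Otherwise $\Delta:=\operatorname{dist}(\tau,\tau')\ge2w_\tau\gtrsim h_{\min}$.

If $\tau$ is a triangle, expand $|\mathbf x-\mathbf y|^{-1}$ in $\mathbf x$ about a vertex of $\tau$. If $\tau$ is a strip, expand along each fiber about its end point on $\{y=0\}$. By the generating function of the Legendre polynomials, the term of degree $m$ is at most $w_\tau^m/\Delta^{m+1}$. The remainder after degree $q$ is thus at most $2^{-q}/\Delta$.

The truncated expansion is orthogonal to $f-\Pi_\tau f$. For a triangle this is clear. On a strip, $f$ is a polynomial of degree at most $p$ in $x$, so $\Pi_\tau f$ is its fiberwise projection. Consequently, the error of the pair is
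$$
\lesssim2^{-q}h_{\min}^{-1}|\tau|^{1/2}|\tau'|^{1/2}\|f\|_{L^2(\tau)}\|g\|_{L^2(\tau')} .
$$
Summing over the partition $\mathfrak P$ with the Cauchy–Schwarz inequality gives the estimate.

For the cost, compute the moments of $f$ against $P^{2q}$ on all leaves. The moments on a father follow from those on its sons by transposed affine substitutions. The inverse mass matrix then gives $\Pi_\tau f$. By Lemma 3.1, this is a linear algorithm of cost $O(q^2\log q)$ per cluster. Next, apply Theorem 4.1 with degree $2q$ to each pair in $\mathfrak P$. Finally, apply the transpose of the first algorithm. Lemma 5.1 bounds the number of pairs. ∎

**Theorem 5.3.** *Let $\mathcal T$ be an NVB mesh or a geometric mesh, let $0<\varepsilon\le1/2$, and set*
$$
n=p+\big\lceil\log\big(1/(\varepsilon h_{\min})\big)\big\rceil. \tag{5.2}
$$
*There is a symmetric form $a_\varepsilon$ on $\widetilde S^p(\mathcal T)$ with*
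$$
|a(u,v)-a_\varepsilon(u,v)|\le\varepsilon\|u\|_a\|v\|_a
$$
*whose matrix can be applied in $O(\#\mathcal T\,n^2\log n)$ operations, set-up included. If $n\lesssim p$, this is $O(N\log p)$.*

*Proof.* Replace $V$ by $V^{[q]}$ in (2.1). The components of $\operatorname{curl}_\Gamma u$ lie in $\mathcal P^p(\mathcal T)$, and (2.5) gives $\|\operatorname{curl}_\Gamma u\|_{L^2}\lesssim p^2h_{\min}^{-1}\|u\|_a$. By Lemma 5.2, the relative error is $\lesssim2^{-q}p^4h_{\min}^{-3}$. It is at most $\varepsilon$ if $q$ is a sufficiently large fixed multiple of $n$. The change of basis, the differentiation and the rank one term cost $O(N\log p)$. ∎

## 6. $hp$-preconditioning at almost linear cost

Our local solvers are single layer operators on flat reference domains. This is a local form of preconditioning by an operator of opposite order [30].

### 6.1. Abstract framework

We use the fictitious space lemma [24] in the following form. Let $\|r\|_{a'}$ be the norm dual to $\|\cdot\|_a$ on $\widetilde S^p(\mathcal T)$.

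**Proposition 6.1.** *Let $P_\nu:X_\nu\to\widetilde S^p(\mathcal T)$ be linear maps on Hilbert spaces. Assume:*

*(a) every $u\in\widetilde S^p(\mathcal T)$ can be written as $\sum P_\nu u_\nu$ with $\sum\|u_\nu\|_{X_\nu}^2\le C_0\|u\|_a^2$;*

*(b) $\|\sum P_\nu u_\nu\|_a^2\le C_1\sum\|u_\nu\|_{X_\nu}^2$ for all $u_\nu\in X_\nu$.*

*Then every functional $r$ satisfies*
$$
C_0^{-1}\|r\|_{a'}^2\le\sum_\nu\|r\circ P_\nu\|_{X_\nu'}^2\le C_1\|r\|_{a'}^2 .
$$

Indeed, the sum in the middle is the squared norm of the functional $(u_\nu)\mapsto r(\sum P_\nu u_\nu)$.

### 6.2. Stability of the $L^2$-projection

Let $\widehat K\subset\mathbb R^d$ be the unit interval, triangle or square, and let $\Pi$ be the $L^2(\widehat K)$-projection onto $\mathcal P^p$. Unlabeled norms are those of $L^2(\widehat K)$. Define the norm
$$
\|w\|_*^2=\sup_{t>0}\ t^{-1}\inf_{w_1\in H_0^1(\widehat K)}\big(\|w-w_1\|^2+t^2\|w_1\|_{H^1}^2\big).
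$$
Taking $t=1$ shows that $\|w\|\lesssim\|w\|_*$. The bound on the trace in (6.1) below is due to Melenk and Wurzer [22]; see also [7].

**Lemma 6.2.** *For $u\in H^1(\widehat K)$ and $u\in H^{1/2}(\widehat K)$, respectively,*
$$
\|\Pi u\|_*^2+\|\Pi u\|_{L^2(\partial\widehat K)}^2\lesssim\|u\|\,\|u\|_{H^1}, \tag{6.1}
$$
$$
\|\Pi u\|_*^2+\|\Pi u\|_{L^2(\partial\widehat K)}^2\lesssim\log p\ \|u\|_{H^{1/2}}^2. \tag{6.2}
$$
*In particular, by (2.5), $\|w\|_*\lesssim p\|w\|$ for $w\in\mathcal P^p$.*

*Proof.* Put $w=\Pi u$ and $\mu^2=\|u\|\|u\|_{H^1}$. For a vertex $v$ and $1/2\le\rho<1$, let
$$
S_vu(x)=\rho^{d/2}u(v+\rho(x-v)),\qquad\Sigma_v=\widehat K\setminus\big(v+\rho(\widehat K-v)\big).
$$
Write $S=S_v$. Then $\|u\|^2-\|Su\|^2=\|u\|_{L^2(\Sigma_v)}^2$ and $\|u-Su\|\lesssim(1-\rho)\|u\|_{H^1}$. Since $S$ maps $\mathcal P^p$ into itself, $Q=I-\Pi$ satisfies $QS=QSQ$. Therefore
$$
\|Qu\|_{L^2(\Sigma_v)}^2+\|\Pi SQu\|^2=\|Qu\|^2-\|QSu\|^2\le2\|u\|\,\|u-Su\| .
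$$
The right side also bounds $\|u\|_{L^2(\Sigma_v)}^2$ and $\|u-Su\|^2$. Using $w-Sw=\Pi(u-Su)+\Pi SQu$, we conclude that
$$
\|w-S_vw\|^2+\|w\|_{L^2(\Sigma_v)}^2\lesssim(1-\rho)\mu^2. \tag{6.3}
$$
Dividing by $1-\rho$ and letting $\rho\to1$ bounds the trace on the sides that do not contain $v$. Varying $v$ gives all of $\partial\widehat K$.

Extend $w$ by zero. The operator $S_v$ is unitary on $L^2(\mathbb R^d)$, and the left side of (6.3) equals $\|w-S_vw\|_{L^2(\mathbb R^d)}^2$. For two vertices, $S_vS_{v'}^{-1}$ is the translation by $(\rho^{-1}-1)(v-v')$. Since these directions span $\mathbb R^d$,
$$
\|w(\cdot+h)-w\|_{L^2(\mathbb R^d)}^2\lesssim|h|\mu^2\qquad\text{for all }h .
$$
The mollification $w_t$ of $w$ at scale $t$ thus satisfies $\|w-w_t\|^2+t^2\|\nabla w_t\|^2\lesssim t\mu^2$. By (6.3), the squared $L^2$-norm of $w$ within distance $t$ of $\partial\widehat K$ is $\lesssim t\mu^2$ as well. Choose $w_1=\min(1,\operatorname{dist}(\cdot,\partial\widehat K)/t)\,w_t$ for $t\le1$, and $w_1=0$ otherwise. This proves (6.1).

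For (6.2), choose $u_j\in H^1$ that realize $\mathcal K(2^{-j},u)=:2^{-j/2}c_j$. Then $\sum c_j^2\lesssim\|u\|_{H^{1/2}}^2$. With $2^J\sim p^2$, write
$$
\Pi u=\Pi u_0+\sum_{j=1}^J\Pi(u_j-u_{j-1})+\Pi(u-u_J).
$$
Apply (6.1) to $u_0$, to $u_j-u_{j-1}$, and to the polynomial $\Pi(u-u_J)$, using (2.5) for the last one. The norms of the terms are $\lesssim c_0$, $c_j+c_{j-1}$ and $c_J$, respectively. The Cauchy–Schwarz inequality gives (6.2). ∎

**Lemma 6.3.** *Let $w$ be a continuous piecewise polynomial of degree $p$ with zero boundary values, on $\Gamma$ ($d=2$) or on $(-1,1)$ ($d=1$). If $w$ is supported in shape regular elements $K$ of size $\sim h$, then*
$$
\|w\|_{\widetilde H^{1/2}}^2\lesssim h^{d-1}\log p\,\sum_K\|w\circ F_K\|_*^2 .
$$

*Proof.* Denote the sum by $\mu^2$. In the definition of $\mathcal K$, take $u_1=w$, or the elementwise minimizers from the definition of $\|\cdot\|_*$, or $u_1=0$. With (2.5), this gives
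$$
\mathcal K(t,w)^2\lesssim h^d\mu^2\min\big(p^4t^2/h^2,\ t/h,\ 1\big).
$$
Multiply by $t^{-2}$ and integrate. ∎

### 6.3. Shape regular elements

In a geometric mesh, call the elements $I_i\times I_j$ with $j\ge i+3$ *thin*. NVB meshes have no thin elements. The remaining elements are shape regular and form a set $\mathcal T_r$. A vertex or edge is *active* if it is contained neither in $\partial\Gamma$ nor in a thin element.

*Vertex functions.* There is $\psi\in P^p(0,1)$ with
$$
\psi(0)=1,\qquad\psi(1)=0,\qquad\int_0^1\psi^2s\,ds\lesssim p^{-4},\qquad\int_0^1\psi^2\,ds\lesssim p^{-2}. \tag{6.4}
$$
To see this, note that the $j$-th orthonormal polynomial for the weight $s$ has squared value $2(j+1)^3$ at $0$. The reproducing kernel of $P^{p-1}$ at $0$, normalized to the value $1$ there, therefore has squared norm $2/(p(p+1))^2$. Multiply it by $1-s$. The last bound in (6.4) follows by applying (2.5) to $\psi(x+y)$ on the triangle.

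For a vertex $z$, define $\Psi_z$ on each adjacent element as $\psi(x+y)$ or $\psi(x)\psi(y)$, in reference coordinates with origin $z$. This function is continuous, and $\|\Psi_z\circ F_K\|_*\lesssim p\cdot p^{-2}$.

*Edge functions.* Let $g\in P^p(0,1)$ vanish at $0$ and $1$. On the square put $Eg=g(x)\psi(y)$. On the triangle use the extension of Muñoz-Sola [23], which was studied for $L^2$-data in [16]:
$$
Eg(x,y)=\frac{x(1-x-y)}y\int_x^{x+y}\frac{g(s)}{s(1-s)}\,ds .
$$
In both cases $Eg\in\mathcal P^p$ equals $g$ on $\{y=0\}$, vanishes on the other sides, and satisfies
$$
\|Eg\|_*\lesssim\|g\|_{L^2(0,1)}. \tag{6.5}
$$
On the square, this follows from Lemma 6.2 and (6.4). On the triangle, we have $x(1-x-y)\le s(1-s)$ for $x\le s\le x+y$. With $m=y^{-1}\int_x^{x+y}|g|$, this gives $|Eg|\le m$ and
$$
y|\nabla Eg|\lesssim m+|g(x)|+|g(x+y)|+\int_x^1\frac{|g(s)|}s\,ds+\int_0^{x+y}\frac{|g(s)|}{1-s}\,ds .
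$$
By the inequalities of Young and Hardy, the $L^2$-norms of $Eg$ and $y\nabla Eg$ on each line $y=\text{const}$ are $\lesssim\|g\|_{L^2(0,1)}$. Choosing $w_1=\min(1,y/t)Eg$ for $t\le1$, and $w_1=0$ otherwise, proves (6.5). For an edge $e$, we write $E_eg$ for the extension into the adjacent elements.

*The local operators.* Let $K\in\mathcal T_r$ and $u\in L^2(\widehat K)$. On $K$, the polynomial $w=(\Pi u)\circ F_K^{-1}$ has a unique representation
$$
w=\sum_zw(z)\Psi_z+\sum_eE_eg_e+w_0,\qquad w_0|_{\partial K}=0,
$$
where $z$ and $e$ run over the vertices and edges of $K$. Extend $w_0$ by zero, let $n_z$ be the number of elements at $z$, and set
$$
P_Ku=\sum_{z\text{ active}}\frac{w(z)}{n_z}\Psi_z+\frac12\sum_{e\text{ active}}E_eg_e+w_0\ \in\widetilde S^p(\mathcal T).
$$

**Lemma 6.4.** *If $u\in\widetilde S^p(\mathcal T)$ vanishes on all thin elements, then $u=\sum_{K\in\mathcal T_r}P_K(u\circ F_K)$. Moreover,*
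$$
\|P_Ku\|_a^2\lesssim\log^2p\ h_K\|u\|_{H^{1/2}(\widehat K)}^2\qquad\text{for all }u\in H^{1/2}(\widehat K).
$$

*Proof.* For $u$ as in the first claim, the data $w(z)$ and $g_e$ agree on adjacent elements and vanish on inactive vertices and edges. This proves the identity.

For the estimate, let $\gamma=\|\Pi u\|_{L^2(\partial\widehat K)}$. In reference coordinates, (2.5) and (6.4) give $|w(z)|\lesssim p\gamma$ and $\|g_e\|_{L^2(0,1)}\lesssim\gamma$. On each of the $O(1)$ elements in its support, $P_Ku$ thus has $*$-norm $\lesssim\|\Pi u\|_*+\gamma$. Apply (6.2) and Lemma 6.3. ∎

### 6.4. Anisotropic elements

Let $\mathcal T$ be geometric. Consider a vertex of $\mathcal T$ on an edge of $\mathcal T_0$ with $x=\sigma^i$ and $0\le i\le L-2$. Its *box* $\omega$ is the union of the sets $I_{i'}\times[0,\sigma^{i+1}]$ that have this vertex as a corner. Set $h_\omega=\sigma^i$.

There are four such sets, or two if the edge lies on $\partial\Gamma$. Accordingly, $\omega$ is the image of $\widehat\omega=(-1,1)^2$, or of its upper half, under a map $F_\omega$ that is affine on each quadrant and scales lengths by $\sim h_\omega$. The corresponding mesh on $\widehat\omega$ is the product of the meshes with nodes $\{-1,0,1\}$ and $\{0\}\cup\{\pm\sigma^j:0\le j\le L-i-1\}$. Each thin element lies in exactly two boxes, and in the outermost layer of neither.

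On either one-dimensional mesh, let $\Pi$ be the elementwise projection. Let $R$ correct a piecewise polynomial by multiples of $\psi(s)$ and $\psi(1-s)$ on each interval. The corrections are chosen so that the result vanishes at $\pm1$ and takes the mean of the two one-sided values at every other node.

On the second mesh, let $Ju$ be the piecewise linear function that vanishes at $\pm1$ and whose value at any other node is the mean of $u$ over an adjacent interval. For the first and second mesh, respectively, put
$$
P_1u=\tfrac12\big(R\Pi u+(R\Pi u)(0)\,\psi(|\cdot|)\big),\qquad P_2u=Ju+R\Pi(u-Ju).
$$
Define $P_\omega u\in\widetilde S^p(\mathcal T)$ by transporting $(P_1\otimes P_2)u$ to $\omega$ and extending by zero. For a box at $\partial\Gamma$, first take the odd part in the second variable. For a function $u$ on $\Gamma$, write $u_\omega=u\circ F_\omega$, extended oddly in the case of a box at $\partial\Gamma$.

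**Lemma 6.5.** *For $u\in\widetilde S^p(\mathcal T)$, the function $u-\sum_\omega P_\omega u_\omega$ vanishes on all thin elements. The operator $P_1\otimes P_2$ is uniformly bounded in $L^2(\widehat\omega)$, and*
$$
\|P_\omega u\|_a^2\lesssim\log^2p\ h_\omega\|u\|_{H^{1/2}(\widehat\omega)}^2\qquad\text{for all }u\in H^{1/2}(\widehat\omega).
$$

*Proof.* The operator $P_2$ changes a continuous piecewise polynomial only on the two outermost intervals. On $[0,1]$, the operator $P_1$ maps such a function to
$$
\tfrac12\big(u(s)+u(0)\psi(s)-u(1)\psi(1-s)\big),
$$
and it acts symmetrically on $[-1,0]$. In the neighboring box the two end points exchange their roles, so the two contributions add up to $u$. This proves the first claim.

By (2.5) and (6.4), and because adjacent intervals have comparable lengths, $P_1$ and $P_2$ are uniformly bounded in $L^2$. Split $R\Pi u$ into the contributions of the single intervals $I$, and note that $\|\psi\|_*\lesssim1$. Then (6.2), Lemma 6.3 and (2.3) give
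$$
\|R\Pi u\|_{\widetilde H^{1/2}(-1,1)}^2\lesssim\log^2p\,\sum_I\|u\circ F_I\|_{H^{1/2}(0,1)}^2 .
$$
The second term of $P_1u$ satisfies the same bound.

The operator $J$ is bounded on $L^2$ and from $H^1$ to $H_0^1$. Since the outermost intervals have length $\sim1$, Poincaré's inequality gives $\sum_I|I|^{-2}\|u-Ju\|_{L^2(I)}^2\lesssim\|u\|_{H^1}^2$. Interpolation yields
$$
\|Ju\|_{\widetilde H^{1/2}}^2+\sum_I\|(u-Ju)\circ F_I\|_{H^{1/2}(0,1)}^2\lesssim\|u\|_{H^{1/2}}^2 .
$$
Hence $P_1$ and $P_2$ map $H^{1/2}(-1,1)$ to $\widetilde H^{1/2}(-1,1)$ with norm $\lesssim\log p$.

On the square we have $H^{1/2}=(H^{1/2}\otimes L^2)\cap(L^2\otimes H^{1/2})$, and likewise for $\widetilde H^{1/2}$. So $P_1\otimes P_2:H^{1/2}(\widehat\omega)\to\widetilde H^{1/2}(\widehat\omega)$ has norm $\lesssim\log p$. The transport to $\Gamma$, including the odd part, has norm $\lesssim h_\omega$ in $L^2$ and $\lesssim1$ in $\widetilde H^1$. Its norm in $\widetilde H^{1/2}$ is therefore $\lesssim h_\omega^{1/2}$. ∎

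### 6.5. The preconditioner

Let $\nu$ run over $\mathcal T_r$ and all boxes, with reference domain $\widehat\omega_\nu$ and size $h_\nu$. For a functional $r$, let $P_\nu^*r\in L^2(\widehat\omega_\nu)$ represent $r\circ P_\nu$. It is a piecewise polynomial of degree $p$, because $P_\nu u$ depends only on the elementwise projection of $u$.

For NVB meshes, let $B_0^{-1}$ be the local multilevel diagonal preconditioner of [10]; see also [11, Section 5.3]. It satisfies
$$
\langle r,B_0^{-1}r\rangle\sim\sup_{0\ne u_1\in\widetilde S^1(\mathcal T)}\frac{r(u_1)^2}{\|u_1\|_a^2}. \tag{6.6}
$$
On each level it involves only the new vertices and their neighbors, so it costs $O(\#\mathcal T)$ operations. For geometric meshes put $B_0^{-1}=0$. Define the symmetric matrix $B^{-1}$ by
$$
\langle r,B^{-1}r\rangle=\langle r,B_0^{-1}r\rangle+\sum_{K\in\mathcal T_r}h_K^{-1}V(P_K^*r,P_K^*r)+\sum_\omega h_\omega^{-1}V^{[q]}(P_\omega^*r,P_\omega^*r).
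$$
Here $V^{[q]}$ is the form of Section 5 on $\widehat\omega$, with the four quadrants as root strips. The proofs of Lemmas 5.1 and 5.2 apply to this forest, with $|y|$ in place of $y$.

**Theorem 6.6.** *Let $n$ be given by (5.2), and let $q$ be a sufficiently large fixed multiple of $n$. Then*
$$
\kappa(B^{-1}A)\lesssim\log^2p\quad\text{on NVB meshes},\qquad\kappa(B^{-1}A)\lesssim\log^4p\quad\text{on geometric meshes}.
$$
*Setting up and applying $B^{-1}$ costs $O(N\log p)$ operations on NVB meshes and $O(\#\mathcal T\,n^2\log n)$ operations on geometric meshes.*

*Proof.* We apply Proposition 6.1 with $\|u\|_{X_\nu}^2=h_\nu\|u\|_{H^{1/2}(\widehat\omega_\nu)}^2$. For NVB meshes we add the space $\widetilde S^1(\mathcal T)$ with the norm $\|\cdot\|_a$. Lemmas 6.4 and 6.5 and (2.3) give $C_1\lesssim\log^2p$.

*Step 1: $C_0\lesssim1$ on NVB meshes.* Let $J_h$ be the Scott–Zhang operator of [2, Section 3.2], which maps into $\widetilde S^1(\mathcal T)$. It is bounded on $L^2(\Gamma)$ and on $\widetilde H^1(\Gamma)$, and
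$$
\sum_Kh_K^{-2}\|u-J_hu\|_{L^2(K)}^2\lesssim\|u\|_{H^1(\Gamma)}^2\qquad\text{for }u\in\widetilde H^1(\Gamma).
$$
Put $u_K=(u-J_hu)\circ F_K$. Interpolation gives $\|J_hu\|_a^2+\sum\|u_K\|_{X_K}^2\lesssim\|u\|_a^2$. By Lemma 6.4, $u=J_hu+\sum P_Ku_K$ for $u\in\widetilde S^p(\mathcal T)$.

*Step 2: $C_0\lesssim\log^2p$ on geometric meshes.* Let $u_\nu$ be the pullback of $u$ to $\widehat\omega_\nu$, extended oddly for boxes at $\partial\Gamma$. We claim that
$$
\sum_\nu\|u_\nu\|_{X_\nu}^2\lesssim\|u\|_a^2. \tag{6.7}
$$
With $u_\nu$ replaced by $u_\nu$ minus its mean, this follows from Poincaré's inequality, bounded overlap and interpolation. Since $x\lesssim h_\nu$ on the element or box $\nu$, the means contribute at most a multiple of $\int_\Gamma u^2/x$. This integral is $\lesssim\|u\|_a^2$ by the Hardy inequality [15]
$$
\int_{\mathbb R^2}\frac{u(\mathbf z)^2}{|\mathbf z|}\,d\mathbf z\lesssim\|u\|_{H^{1/2}(\mathbb R^2)}^2,
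$$
applied in Lipschitz charts at the vertices of $\mathcal T_0$. This proves (6.7).

Now put $u'=u-\sum_\omega P_\omega u_\omega$. By (6.7) and the bound for $C_1$, we have $\|u'\|_a^2\lesssim\log^2p\,\|u\|_a^2$. Lemmas 6.5 and 6.4 give $u'=\sum_KP_K(u'\circ F_K)$. Applying (6.7) to $u$ and to $u'$ shows that $C_0\lesssim\log^2p$.

*Step 3: the local solvers.* If $V$ is used in place of $V^{[q]}$, the condition number bounds follow from Proposition 6.1, (2.2) and (6.6). The $L^2$-bound in Lemma 6.5 and (2.5) give $\|P_\omega^*r\|_{L^2}\lesssim p^2h_{\min}^{-1}\|r\|_{a'}$. Also, $\sum_\omega h_\omega^{-1}\lesssim h_{\min}^{-1}$. By Lemma 5.2, using $V^{[q]}$ changes $\langle r,B^{-1}r\rangle$ by at most a multiple of $2^{-q}p^4h_{\min}^{-4}\|r\|_{a'}^2$. For $q$ as stated, this is less than half of the lower bound.

*Step 4: cost.* On piecewise polynomials, $P_\nu$ is composed of affine substitutions, products, traces and univariate operations of cost $O(p^2)$. By Lemma 3.1 it has a linear algorithm of cost $O(p^2\log p)$ per element. Its transpose, followed by the inverse mass matrices, gives $P_\nu^*$. The single layer forms are applied by Theorem 4.1 and Lemma 5.2. The boxes contain $O(\#\mathcal T)$ elements in total. ∎

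## 7. Complexity of the $hp$-BEM

**Theorem 7.1.** *Let $\mathcal T$ be an NVB mesh ($\beta=1$) or a geometric mesh ($\beta=2$). Let $0<\varepsilon\le1/2$, and define $n$ by (5.2). From the mesh and the load vector of (2.4), one can compute $\widetilde u\in\widetilde S^p(\mathcal T)$ with*
$$
\|u_{hp}-\widetilde u\|_a\le\varepsilon\|u_{hp}\|_a
$$
*in $O\big(\#\mathcal T\,n^2\log n\,\log^\beta p\,\log(1/\varepsilon)\big)$ operations in exact arithmetic. If $\log(1/(\varepsilon h_{\min}))\lesssim p$, the cost is*
$$
O\big(N\log^{1+\beta}p\ \log(1/\varepsilon)\big).
$$

*Proof.* Apply Theorem 5.3 with tolerance $\varepsilon/8$. The perturbed form is symmetric and lies between $(1-\varepsilon/8)\,a$ and $(1+\varepsilon/8)\,a$. Its Galerkin solution differs from $u_{hp}$ by at most $(\varepsilon/7)\|u_{hp}\|_a$.

Solve the perturbed system by conjugate gradients with the preconditioner $B^{-1}$, starting from zero. By Theorem 6.6, $O(\log^\beta p\,\log(1/\varepsilon))$ steps reduce the energy error by the factor $\varepsilon/2$. Each step costs $O(\#\mathcal T\,n^2\log n)$ operations. ∎

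**Corollary 7.2.** *On geometric meshes with $L\sim p$, and for $\varepsilon=e^{-bp}\le 1/2$ with fixed $b>0$, the system matrix can be applied to accuracy $\varepsilon$ in $O(N\log N)$ operations. Given the load vector, the system can be solved to accuracy $\varepsilon$ in $O(N^{5/4}\log^3N)$ operations.*

*Proof.* Here $N\sim p^4$ and $n\sim p$. Apply Theorems 5.3 and 7.1. ∎

For comparison, the full matrix has about $N^2$ entries, and the blocks of the elements with themselves already have about $N^{3/2}$. In exact arithmetic, solving the system is thus asymptotically cheaper than writing down its block diagonal.
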